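# Deciding Whether Finitely Many Abductive Answers Suffice: Acyclic Join-Free Frameworks over Real and Presburger Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CIFF proof procedure abandons a branch when the universally quantified variables of an implication are bound only by constraints. We give an algorithm that decides whether such a framework has a finite explanation, and whether finitely many non-ground answers describe all its minimal explanations. If they do, the algorithm computes them. It applies to non-recursive frameworks with numerical arguments and acyclic integrity constraints, over linear integer, linear rational or polynomial real arithmetic, where no clause negates an atom that depends on abducibles. Allowedness is not assumed. Instead, the abducibles affected by a non-allowed constraint must not be joined with one another. The second question becomes undecidable if cycles or such joins are admitted. As a special case, the Helly number, finite or infinite, of a semialgebraic or Presburger family of sets is computable from a formula defining the family.

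## 1 Introduction

Abductive logic programming explains a query by a finite set of assumptions that respects given integrity constraints. With an arithmetic solver, an answer may contain variables and constraints, and so stand for infinitely many explanations. This is the main attraction of procedures such as the A-System (Kakas et al. 2001) and CIFF (Mancarella et al. 2009) over methods that ground the program.

The obstacle is floundering. The IFF procedure (Fung and Kowalski 1997) avoids it through syntactic *allowedness* conditions. CIFF checks for it at run time, with a *dynamic allowedness* rule that labels the offending node undefined. Its general completeness theorem covers only finite derivations without such nodes. Mancarella et al. point out how hard it is to find allowedness conditions that exclude no more than necessary. They observe that their rule rejects

$$X>3\wedge X<100\rightarrow a(X)$$

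although 96 assumptions satisfy it over the integers, and they leave its relaxation open.

Counting the instances of the body does not settle the matter. One assumption may serve infinitely many instances, as a work shift serves every instant of an interval. The assumptions must then *cover* a region, and finitely many answers suffice only if all irredundant covers have bounded size. For covers of $\mathbb R^d$ by half-spaces, this bound is Helly's theorem. An exact allowedness test must therefore prove or refute a Helly-type theorem for whatever family of sets the programmer defines.

We show that such a test exists for the acyclic join-free frameworks defined in Section 2. These include all acyclic allowed frameworks, and they may contain any number of nested non-allowed constraints. We compute the supremum of the sizes of the minimal explanations. If it is finite, we obtain a finite complete set of answers. If it is infinite, no procedure can return one.

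Section 2 defines the frameworks, and Section 3 gives the procedure. Section 4 states its correctness, its consequences and its limits. Section 5 discusses related work, and Section 6 concludes. Proofs are in Appendix A.

## 2 Abductive Frameworks with Arithmetic Constraints

The constraint domain $M$ is one of

$$\mathbb Z=(\mathbb Z,+,<,0,1),\qquad \mathbb Q=(\mathbb Q,+,<,0,1),\qquad \mathbb R=(\mathbb R,+,\cdot,<,0,1).$$

A *constraint* is a first-order formula of $M$. Each domain has a decidable theory and effective quantifier elimination, with congruences in the case of $\mathbb Z$. Lower-case variables denote tuples.

**Definition 2.1 (Framework).** A *framework* is a finite set of *rules*

$$\forall z\,\Big[B(z)\rightarrow\forall x\,\bigvee_j\exists y_j\,\big(\varphi_j(x,y_j,z)\wedge G_j(y_j)\big)\Big].\tag{1}$$

The $\varphi_j$ are constraints. The *body* $B$ and the $G_j$ are possibly empty conjunctions of abducible atoms, whose arguments are exactly the variables $z$ and $y_j$ respectively. The rule is *allowed* if $x$ is empty.

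This is the unfolded form of a CIFF framework whose program is non-recursive, has numerical arguments, and negates only atoms that do not depend on abducibles. For such programs the completion semantics is two-valued. To reach (1), move the negative literals of each integrity constraint to its head, unfold the defined atoms, and substitute equalities. The universal variables that occur in no abducible of the body form $x$. The negated body constraint becomes a disjunct with empty $G_j$.

A query is represented by a fresh abducible $s$ that records its variables. We add the rule $\exists y\,s(y)$ and an integrity constraint $s(z)\rightarrow L$ for each query literal $L$.

**Definition 2.2 (Explanations and answers).** An *explanation* is a finite set of ground abducible atoms that satisfies all rules. It is *minimal* if no proper subset is an explanation. The *width* of a framework is the supremum of the sizes of its minimal explanations, or $0$ if there are none.

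An *answer* is a pair $\langle\Delta,\Gamma\rangle$, where $\Delta$ is a finite set of possibly non-ground abducible atoms and $\Gamma$ is a constraint. Its *instances* are the sets $\Delta\sigma$ for groundings $\sigma$ satisfying $\Gamma$, and they must all be explanations. A set of answers is *complete* if every explanation contains an instance of one of them.

Every minimal explanation is an instance of a member of any complete set. A finite complete set can therefore exist only if the width is finite.

**Definition 2.3 (Acyclic and join-free frameworks).** Draw an edge from $a$ to $b$ when some rule has $a$ in its body and $b$ in its head. The framework is *acyclic* if this graph is acyclic.

A predicate, and each of its atoms, is *exposed* if it occurs in the head of a non-allowed rule or is reachable from such a predicate. The framework is *join-free* if

- (J1) each body contains at most one exposed atom, and
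- (J2) each $G_j$ contains at most one exposed atom.

Unexposed atoms may be joined freely. The $N$-queens and graph colouring programs of Mancarella et al. have no exposed predicates, so they are join-free.

**Example 2.1.** The constraint displayed in the introduction has width 96 over $\mathbb Z$ and no explanation over $\mathbb R$. Now take the query $\mathit{limit}(N)$ with

$$\mathit{limit}(N)\wedge 3<X\wedge X<N\rightarrow a(X).$$

The width is infinite over $\mathbb Z$. Over $\mathbb R$ it is 1, and $\langle\{\mathit{limit}(N)\},N\le3\rangle$ alone is complete.

**Example 2.2.** Over $\mathbb R$, let $\mathit{shift}$ be abducible and consider

$$\begin{array}{ll}P:&\mathit{staffed}(T)\leftarrow \mathit{shift}(U)\wedge U\le T\wedge T<U+8\\ IC:&0\le T\wedge T\le24\rightarrow \mathit{staffed}(T).\end{array}$$

CIFF flounders, yet the width is 6. The starting times $U_1<\dots<U_n$ in a minimal explanation satisfy $U_2>0$, $U_{i+2}>U_i+8$ and $U_{n-1}\le16$, so $n\le6$. The times $-6.5,\,1,\,2,\,10,\,11,\,18.5$ attain this bound.

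The two-dimensional version, which covers $[0,24]^2$ by axis-parallel $8\times8$ squares, has infinite width. Choose $n$ points of the target on a line of slope $-1$. Consider the squares that miss this line, or meet it in a corner too small to hold two of the points. Their interiors cover the plane, so finitely many of them cover the target. Every subcover has at least $n$ members.

## 3 The Decision Procedure

The procedure generalises the last argument. It looks for arbitrarily large sets of points that force the use of different assumptions.

### 3.1 Tasks and Separated Sets

**Definition 3.1 (Tasks, points and options).** A *task* $\tau$ is a rule (1) with a value for $z$. Its *body* is the set of ground atoms $B(z)$, and its *points* are the values of $x$. Its *options* are the sets of ground atoms $G_j(y_j)$. An option *covers* $x$ if it can be written as $G_j(y_j)$ with $\varphi_j(x,y_j,z)$ true.

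Let $\Delta$ be an explanation containing the body of $\tau$. We say that $\tau$ *needs* an atom $\alpha$ *at* $x$ if every option inside $\Delta$ that covers $x$ contains $\alpha$.

A finite set $\Delta$ is an explanation exactly when, for every task with body inside $\Delta$, the options inside $\Delta$ cover all points. A task of an allowed rule has a single point.

Let the framework have $p$ abducible predicates and $\rho$ rules. Let $g\ge1$ bound the length of every $B$ and $G_j$. For a number $s$, put

$$n_0=0,\qquad n_{i+1}=n_i+s\rho(n_i+1)^g,\qquad f(s)=n_p.$$

Finally, put $N=f(g)+p$. By adding dummy variables, we assume that $x$ has the same length $d\ge1$ in all non-allowed rules.

**Definition 3.2 (Separated set).** A finite set $X\subseteq M^d$ is *separated* if there are

- a set $C$ of at most $N$ ground atoms,
- an explanation $\Delta\supseteq C$ with all atoms of $\Delta\setminus C$ exposed, and
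- a task $\tau$ of a non-allowed rule with body inside $C$,

such that the following conditions hold.

- (S1) Each atom of $C$ is needed in $\Delta$ by a task with body inside $C$.
- (S2) The options of $\tau$ inside $C$ cover no point of $X$. For each $\beta\in\Delta\setminus C$, those inside $C\cup\{\beta\}$ together cover at most one point of $X$.

Every subset of a separated set is separated.

### 3.2 The Procedure and Answer Extraction

The input is an acyclic join-free framework. If its domain is $\mathbb Q$, steps 1–3 read it over $\mathbb R$.

1. Decide whether an explanation exists. If none does, return the empty set of answers.
2. Decide whether there are arbitrarily large separated sets. If there are, report that no finite complete set of answers exists.
3. Find an $n\ge1$ such that no separated set has $n$ points.
4. For each list of at most $f(n+N+g)$ abducible predicates, form a list $\Delta$ of atoms with fresh variables. Let $\Gamma$ say that these atoms are distinct and form a minimal explanation. Return the pairs $\langle\Delta,\Gamma\rangle$ with $\Gamma$ satisfiable.

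In step 4, $\Gamma$ is a constraint because $\Delta$ has fixed length. Quantifier elimination and splitting turn it into conjunctions of constraint atoms, as in CIFF answers. Congruences are expressed with additional variables.

## 4 Correctness of the Procedure

**Theorem 4.1 (Main theorem).** *There is an algorithm that, given an acyclic join-free framework over $\mathbb Z$, $\mathbb Q$ or $\mathbb R$,*

1. *decides whether it has an explanation;*
2. *computes its width in $\mathbb N\cup\{\infty\}$;*
3. *decides whether it has a finite complete set of answers, and computes one if so.*

The proof rests on four propositions. In them, $M$ is $\mathbb Z$ or $\mathbb R$, and frameworks are acyclic and join-free.

The first proposition expresses the existence of a finite subcover in first-order terms, without any bound on the size of that subcover.

**Proposition 4.1 (Finite covers).** *From a constraint $\varphi(x,v)$ one can compute constraints $T(c)$ and $\varphi^*(c,v)$ with the following property. For every set $V$ of values of $v$, these statements are equivalent:*

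- *finitely many of the sets $\{x:\varphi(x,v)\}$, $v\in V$, cover all values of $x$;*
- *every $c$ satisfying $T$ satisfies $\varphi^*(c,v)$ for some $v\in V$.*

Since $V$ is arbitrary, the proposition can be applied repeatedly along the dependency graph.

**Proposition 4.2 (Definability).** *One can compute a sentence of $M$ that holds exactly when the framework has an explanation. One can also compute a sentence $\chi(X)$, in the language of $M$ with a $d$-ary predicate $X$, whose finite models $X$ are the separated sets.*

**Proposition 4.3 (Separation and width).** *Let $n\ge1$. If some separated set has $n$ points, the width is at least $n$. Otherwise it is at most $f(n+N+g)$.*

**Proposition 4.4 (Hereditary sentences).** *Let $\chi(X)$ be a first-order sentence whose finite models $X\subseteq M^d$ are closed under subsets. It is decidable, from $\chi$, whether it has arbitrarily large finite models.*

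The theorem yields a replacement for dynamic allowedness. Suppose that a floundering implication unfolds to the head $H(z)$ of a rule (1), where $z$ lists existential variables of the node. An *expansion* of $H$ is a finite disjunction of existentially quantified conjunctions of constraints and abducible atoms, equivalent to $H(z)$ for every $z$ and every finite set of assumptions.

**Corollary 4.1 (Exact dynamic allowedness).** *Over $\mathbb Z$, $\mathbb Q$ or $\mathbb R$, suppose that each disjunct of $H$ has at most one abducible atom. One can decide whether $H$ has an expansion, and compute one if so.*

Replacing $H$ by its expansion preserves the finite explanations of the node, whatever else the node contains.

The *Helly number* of a family of sets is the supremum of the sizes of its inclusion-minimal finite subfamilies with empty intersection.

**Corollary 4.2 (Helly numbers).** *Given a constraint $K(x,y)$ over $\mathbb Z$, $\mathbb Q$ or $\mathbb R$, one can compute the Helly number, finite or infinite, of the family of sets $\{x:K(x,y)\}$.*

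In the terminology of Keisler (1967), it is thus decidable whether a given formula of one of these domains has the finite cover property.

None of the three structural hypotheses of Theorem 4.1 can simply be removed.

**Theorem 4.2 (Limits).** *Over each of $\mathbb Z$, $\mathbb Q$ and $\mathbb R$, finiteness of the width is undecidable if any one of acyclicity, (J1) and (J2) is dropped and the other two are kept.*

## 5 Related Work and Comparison

### 5.1 Comparison with Abductive Procedures

The completeness results for IFF, the A-System and CIFF assume allowedness or the absence of floundering. SCIFF (Alberti et al. 2008) admits universally quantified variables in certain abducibles, and so changes the notion of an answer. The s(CASP) system (Arias et al. 2018) evaluates a universal goal by covering the domain with successive answer constraints. Constrained assumption-based argumentation (De Angelis et al. 2026) represents infinite sets of arguments by constraints, and its authors raise the question of decidable cases.

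None of these works decides whether a finite complete set of answers exists. On the other hand, they handle recursion, which Theorem 4.1 excludes.

### 5.2 Comparison with Helly-Type Theorems

Amenta et al. (2017) survey the known Helly numbers. Goaoc et al. (2017) bound the Helly number whenever the intersections of subfamilies have bounded Betti numbers. This is a sufficient condition, whereas Corollary 4.2 is a decision procedure for definable families. Witnessing a Helly number by a configuration of points is a classical idea (Hoffman 1979), and Definition 3.2 adapts it to nested rules.

### 5.3 Sources of the Techniques

Proposition 4.1 is an explicit use of the definability of types over the reals and the integers; see Marker and Steinhorn (1994) and Cubides Kovacsics and Ye (2021). Lemma A.1 is the restricted-quantifier collapse of Benedikt and Libkin (2000) and Flum and Ziegler (1999), reviewed by Benedikt and Hrushovski (2023). We include its short proof to make its effectiveness clear.

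Proposition 4.4 also requires deciding whether a predicate holds on arbitrarily long sequences of points. Bukh and Matoušek (2014), building on work of Rosenthal, do this for points on the real line and ask about higher dimensions. We know of no published proof for those dimensions, so Lemmas A.2 and A.3 supply one as a tool. The change of coordinates in Lemma A.3 is a version of the theorem of Pór (2018) on vector sequences. Bergsträßer et al. (2024) treat the related question of infinite cliques in linear arithmetic.

## 6 Conclusions

For acyclic join-free frameworks over the three arithmetic domains, allowedness can be replaced by an exact test. The test either produces a finite complete set of answers or shows that none exists. The existence of an explanation is decidable in both cases.

Step 2 of the procedure runs two searches in parallel, and we have no complexity bound for it. Finding such a bound, and extending the result to Herbrand function symbols, remain open.

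## Appendix A Proofs

### A.1 Finite Covers

*Proof of Proposition 4.1.* We construct a compact space $S$ whose elements are coded by tuples, a map $\iota$ from the values of $x$ to $S$, and clopen sets $U_v\subseteq S$ such that

$$\iota(x)\in U_v\iff\varphi(x,v).$$

The constraint $\varphi^*$ will define membership in $U_v$, and $T$ will define the closure of the image of $\iota$.

This suffices. If finitely many $U_v$ cover the image, they cover its closure, because they are closed. Conversely, a cover of the closure by the open sets $U_v$ has a finite subcover.

*The integers.* Write $\varphi$ as a Boolean combination of inequalities $\ell_i(x)\le t_i(v)$, for $1\le i\le r$, and congruences modulo some $m$. Take

$$S=(\mathbb Z\cup\{\pm\infty\})^r\times(\mathbb Z/m)^{|x|},\qquad \iota(x)=(\ell_1(x),\dots,\ell_r(x),\ x\bmod m).$$

The same Boolean combination defines a clopen set $U_v$. An element of $S$ lies in the closure exactly when, for every $k$, some $\iota(x)$ agrees with it on its finite coordinates and lies beyond $\pm k$ on its infinite ones. This is a constraint.

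*The reals.* Write $\varphi$ as a Boolean combination of sign conditions on scalar products $\mu(x)\cdot u_i(v)$. Here $\mu(x)\in\mathbb R^D$ is a vector of monomials that includes $1$.

Let $S$ consist of the functions $s:\mathbb R^D\to\{-1,0,1\}$ such that

$$s(\lambda u)=\operatorname{sgn}(\lambda)s(u),\qquad s(u+u')=\max(s(u),s(u'))\ \text{ whenever } s(u),s(u')\ge0.$$

These conditions are closed in the product topology, so $S$ is compact. Let $\iota(x)$ be the function $u\mapsto\operatorname{sgn}(\mu(x)\cdot u)$. Define $U_v$ by the given Boolean combination of conditions on the values $s(u_i(v))$. It is clopen.

An orthonormal list $w=(w_1,\dots,w_k)$ codes an element $s_w\in S$, where $s_w(u)$ is the sign of the first nonzero $w_i\cdot u$, or $0$ if there is none. Every $s\in S$ has such a code. For $s=0$, take the empty list. Otherwise $P=s^{-1}(1)$ is a nonempty convex set that avoids $0$, so some unit vector $w_1$ is nonnegative on $P$. If $w_1\cdot u>0$ then $s(u)=1$. For if not, $-u+\epsilon u'\in P$ for all $u'\in P$ and $\epsilon>0$, which is impossible for small $\epsilon$. Now continue in $w_1^\perp$.

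Finally, $s_w$ lies in the closure exactly when

$$\forall\epsilon>0\ \exists x\ \exists\lambda_1,\dots,\lambda_k>0:\quad \mu(x)=\sum_i\lambda_iw_i\ \text{ and }\ \lambda_{i+1}<\epsilon\lambda_i\ \ (i<k).$$

For necessity, choose $\iota(x)$ to agree with $s_w$ on the $w_i$, on the vectors $\epsilon w_i-w_{i+1}$, and on a basis of $w^\perp$. For sufficiency, such an $\iota(x)$ agrees with $s_w$ on any given finite set of vectors once $\epsilon$ is small enough. ∎

### A.2 Explanations and Separated Sets

Order the predicates so that every edge of the dependency graph goes forward. If $\tau$ needs $\alpha$, then the predicate of $\alpha$ occurs in the head of the rule of $\tau$, so all predicates in its body are earlier.

Let $\Delta$ be a minimal explanation. Each $\alpha\in\Delta$ is needed by some task, because $\Delta\setminus\{\alpha\}$ is not an explanation. If the first $i$ predicates have at most $n_i$ atoms in $\Delta$, then at most $\rho(n_i+1)^g$ tasks have their bodies among these atoms. Induction on $i$ gives:

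(C1) If every task needs at most $s$ atoms of $\Delta$, then $|\Delta|\le f(s)$.

A task that needs an unexposed atom has an unexposed body and belongs to an allowed rule. It has one point, so it needs at most $g$ atoms. The same count, restricted to unexposed atoms, gives:

(C2) $\Delta$ has at most $f(g)$ unexposed atoms.

*Proof of Proposition 4.2.* Atoms, tasks, options and sets of at most $N$ atoms are coded by tuples, so we can quantify over them.

Let $C$ be such a set, and let $C_0$ be its unexposed part. Let $W$ be a set of exposed atoms defined by a formula, which may have parameters and may mention $X$. We first show that the following statement is first-order:

$$\text{there is an explanation }\Delta\text{ with }C\subseteq\Delta\subseteq C\cup W.\tag{2}$$

We use two mutually recursive notions.

- A task is *servable* if its points are covered by finitely many options made of atoms of $C_0$ and viable atoms.
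- An exposed atom $\alpha$ is *viable* if $\alpha\in C\cup W$ and every task whose body consists of $\alpha$ and atoms of $C_0$ is servable.

The viability of $\alpha$ refers only to later predicates, so the recursion is well founded. Merge the $\varphi_j$ of each rule into one constraint with parameters $v=(j,y,z)$. Proposition 4.1 then gives formulas for both notions, starting from the last predicate.

We claim that (2) holds exactly when all exposed atoms of $C$ are viable and all tasks with body inside $C_0$ are servable.

If $\Delta$ witnesses (2), backward induction on predicates shows that all its exposed atoms are viable. Both conditions follow.

Conversely, start from $C$ and add a finite cover for each task with body inside $C_0$. Then go through the exposed predicates in order. For each atom $\alpha$ present, add a finite cover for each task whose body consists of $\alpha$ and atoms of $C_0$. Only finitely many atoms are added, and all are viable. By (J1), every task with body inside the resulting set has been served. This proves the claim.

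By (C2), an explanation exists exactly when (2) holds for some $C$ of size at most $N$, with $W$ the set of all exposed atoms. This gives the first sentence.

For $\chi(X)$, quantify existentially over $C$, over $\tau$, and over a task and a point witnessing (S1) for each atom of $C$. By (J2), each option inside $\Delta$ lies inside $C$ or inside $C\cup\{\beta\}$ for a single $\beta\in\Delta\setminus C$. Hence (S1) and (S2) amount to a first-order condition on the quantified data, together with a first-order condition on each $\beta$ separately. Take the latter as the definition of $W$, and apply (2). ∎

*Proof of Proposition 4.3.* Let $C$, $\Delta$ and $\tau$ witness that $X$ is separated, and let $\Delta'\subseteq\Delta$ be a minimal explanation. By (S1) and induction on predicates, $C\subseteq\Delta'$. So the options of $\tau$ inside $\Delta'$ cover $X$. By (J2) and (S2), this takes at least $|X|$ atoms outside $C$.

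Now let $\Delta$ be a minimal explanation with more than $f(n+N+g)$ atoms. By (C1), some task $\tau$ needs more than $n+N+g$ atoms. Its rule is therefore not allowed.

For each atom of $\Delta$, fix a task that needs it. Put all unexposed atoms of $\Delta$ into $C$. Add the exposed atom in the body of $\tau$, if there is one. Then add the exposed atom in the body of the task fixed for that atom, and so on. The predicates move backward, so at most $p$ atoms are added. Thus $|C|\le N$ by (C2), and (S1) holds.

Choose $n$ atoms $\beta\notin C$ that $\tau$ needs, at points $x_\beta$. These atoms are exposed, so the points are distinct by (J2). Every option inside $\Delta$ that covers $x_\beta$ contains $\beta$. This gives (S2) for the set of these points. ∎

### A.3 Hereditary Sentences

Let $\Theta(a_1,\dots,a_k)$ be a constraint on $k$ points of $M^d$, where we may assume $k\ge2$. It *holds everywhere* on a sequence if it holds on every subsequence of length $k$. Call $\Theta$ *unbounded* if it holds everywhere on arbitrarily long finite sequences.

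By Ramsey's theorem and compactness, an unbounded $\Theta$ holds everywhere on an *indiscernible* sequence $(a_i)_{i\in\mathbb Q}$ in an elementary extension of $M$. This means that increasing tuples of equal length satisfy the same formulas. The terms with $0<i<1$ remain indiscernible when the other terms are used as parameters.

**Lemma A.1.** *Over $\mathbb Z$ or $\mathbb R$, every sentence $\chi(X)$ is effectively equivalent, for nonempty finite $X$, to a sentence*

$$Q_1a_1\in X\ \cdots\ Q_ka_k\in X\ \ \theta(a_1,\dots,a_k),$$

*where the $Q_i$ are quantifiers and $\theta$ is a constraint.*

*Proof.* Replace each atom $X(t)$ by $\exists a\in X\,(a=t)$. We eliminate the quantifiers over $M$ from the inside out. Consider $\exists u\,\psi(u,v)$, where $u$ is a single variable and $\psi$ quantifies only over $X$. We may assume that the constraints in $\psi$ are atomic. They mention $u$, $v$ and a tuple $\bar a$ of points of $X$.

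There are finitely many definable functions $h(v,\bar a,\bar a')$ with the following property. Every $u$ agrees, on all instances of these constraints over $X$, with some value $h(v,\bar a,\bar a')$ where $\bar a,\bar a'$ come from $X$.

- Over $\mathbb R$, take $0$, the real roots of the nonzero polynomials in $u$, these roots $\pm1$, and the midpoints of two roots.
- Over $\mathbb Z$, let $m$ be a common modulus. Take $0,\dots,m-1$ and, for each inequality $cu\le t$ with $c\ne0$, the numbers $\lfloor t/c\rfloor+j$ with $|j|\le m+1$.

Replace $\exists u\,\psi$ by $\exists\bar a,\bar a'\in X\ \bigvee_h\psi(h(v,\bar a,\bar a'),v)$. At the end, pass to prenex form. ∎

**Lemma A.2.** *Over $\mathbb Q$ and over $\mathbb Z$, it is decidable whether $\Theta$ is unbounded.*

*Proof.* Eliminate quantifiers. Over $\mathbb Z$, a long sequence has a long subsequence in one residue class modulo the common modulus $m$. Substituting $a=ma'+r$, for each residue vector $r$ in turn, removes the congruences. So we may assume that $\Theta$ is a condition on the signs of finitely many forms with integer coefficients,

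$$F=c\,e+\ell_1(a_1)+\dots+\ell_k(a_k),\qquad\text{where }e=1.$$

If $\Theta$ is not unbounded, we discover this by testing each length. It therefore suffices to give checkable certificates of unboundedness.

*Certificates.* A certificate consists of vectors $b_1,\dots,b_r\in\mathbb Z^{1+d}$ and a total preorder on $\{1,\dots,r\}\times\mathbb Q$. The comparison of $(s,i)$ with $(t,j)$ must depend only on $s$, $t$ and the sign of $i-j$. This is finite data, and transitivity can be checked on three indices.

Give each equivalence class a symbol $\epsilon_{s,i}$, and put

$$(e_i,a_i)=\sum_s b_s\,\epsilon_{s,i}.$$

The sign of a linear combination of symbols is the sign of its highest nonzero coefficient. We require that $e_i$ be positive and independent of $i$. Over $\mathbb Z$, we require that it equal the lowest symbol. We also require that the signs of the forms at the indices $1,\dots,k$ satisfy $\Theta$.

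These signs are then the same at all increasing $k$-tuples. For any finite set of indices, replace the symbols by sufficiently fast growing positive integers, starting from $1$, and divide by $e$. This gives a sequence in $M^d$ on which $\Theta$ holds everywhere.

*Existence of a certificate.* Let $\Theta$ hold everywhere on an indiscernible sequence $(a_i)$. Write $[u]$ for the archimedean class of $u$. Classes are ordered by magnitude, with $[0]$ lowest.

Let $\ell$ be one of the linear forms $\ell_j$. If $\ell(a_i)$ is not constant, it is strictly monotone. Put $\delta(i,j)=|\ell(a_j)-\ell(a_i)|$. By indiscernibility, one of two cases holds.

- We have $\delta(i,j)\le\delta(j,l)$ for all $i<j<l$. Then $\delta(0,j)\ge2\delta(0,i)$ for $0<i<j$. Since the indices are dense, $[\delta(0,i)]$ is strictly increasing.
- We have $\delta(i,j)\ge\delta(j,l)$ for all $i<j<l$. Then, symmetrically, $[\delta(i,1)]$ is strictly decreasing for $i<1$.

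Restrict to $0<i<1$ and put $v_i=(1,a_0,a_1,a_i)$. Subtracting $\ell_j(a_0)$ or $\ell_j(a_1)$ from each $\ell_j$, we obtain a formal identity

$$F=\lambda_0+\lambda_1(v_{i_1})+\dots+\lambda_k(v_{i_k}).\tag{3}$$

Here $\lambda_0$ is a linear form in the *constant coordinates* $(1,a_0,a_1)$. Each other $\lambda_j(v_i)$ is zero or has a class that is strictly monotone in $i$. The nonzero terms of (3) have distinct classes. Indeed, an equality between two classes would hold at every increasing tuple, and moving one index destroys it. So the largest term determines the sign of $F$.

Let $\Lambda$ consist of all these forms $\lambda_j$ together with the first coordinate. A *scale* is a nonzero class $[\lambda(v_i)]$, for $\lambda\in\Lambda$, regarded as a function of $i$. Each scale is constant or strictly monotone. Comparing the values of the scales gives a preorder of the required kind.

Fix $i$. For each scale $s$ we find an integer vector $b_s$, with the same coordinates as $v_i$, such that:

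- $\lambda(b_s)=0$ for every $\lambda\in\Lambda$ with $[\lambda(v_i)]<s(i)$;
- $\lambda(b_s)$ has the sign of $\lambda(v_i)$ whenever $[\lambda(v_i)]=s(i)$;
- if $s$ is not constant, the constant coordinates of $b_s$ vanish.

Choose $u_s>0$ of class $s(i)$. On the elements of class at most $s(i)$, the real number nearest to the ratio $u:u_s$ is a $\mathbb Q$-linear function of $u$. Extend it to the rational span of the coordinates of $v_i$.

If $s$ is not constant, indiscernibility shows that no rational combination of the constant coordinates has class $s(i)$. In that case we can choose the extension to vanish on those coordinates. Applying the extension to $v_i$ gives a real solution of the three conditions. They are homogeneous linear conditions with rational coefficients, so they have an integer solution.

Over $\mathbb Z$, the lowest scale is $[1]$. For this scale, choose instead an integer vector $b_s$ with $\lambda(b_s)=\lambda(v_i)$ whenever the latter is an ordinary integer. Such a vector exists because the extension of $\mathbb Z$ is elementary.

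Now put $v_i'=\sum_sb_s\epsilon_{s,i}$. Its constant coordinates do not depend on $i$. Each $\lambda(v_i')$ has the sign of $\lambda(v_i)$, and its leading symbol corresponds to $[\lambda(v_i)]$. By (3), all forms $F$ keep their signs. Over $\mathbb Z$, the first coordinate is exactly the lowest symbol. Discarding the coordinates for $a_0$ and $a_1$ gives a certificate. ∎

For the reals we use the theory RCVF of real closed fields $K$ with a nontrivial valuation $\operatorname{val}:K^\times\to\Gamma$ whose valuation ring is convex. We need two published facts.

- RCVF is complete, and hence decidable (Cherlin and Dickmann 1983).
- In every model, each subset of $\Gamma^n$ definable with parameters is definable in the divisible ordered group $\Gamma$ with parameters from $\Gamma$ (van den Dries 1997).

If the first definition has no parameters, the second needs none either. To see this, take the Hahn field $\mathbb R((t^{\mathbb Q}))$. Scaling the exponents by a positive rational is an automorphism, so the set is semilinear and invariant under scaling. It is therefore defined by sign conditions on homogeneous linear forms. Completeness transfers this definition to all models.

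**Lemma A.3.** *Over $\mathbb R$, it is decidable whether $\Theta$ is unbounded.*

*Proof.* Eliminate quantifiers. Choose a vector $\mu(a)$ of $D$ monomials, including $1$, so that $\Theta$ is a condition on the signs of multilinear forms $F(\mu(a_1),\dots,\mu(a_k))$.

Let $1\le r\le D$. For $b=(b_1,\dots,b_r)\in(K^D)^r$ and $\gamma_1,\dots,\gamma_k\in\Gamma^r$, let $\Phi_r(b;\gamma_1,\dots,\gamma_k)$ be the formula that says the following.

1. Each $\gamma_j$ equals $(\operatorname{val}e_1,\dots,\operatorname{val}e_r)$ for some positive $e_1,\dots,e_r$ with $\sum_\alpha e_\alpha b_\alpha\in\mu(K^d)$.
2. For each $F$, either all coefficients $c_{\bar\alpha}=F(b_{\alpha_1},\dots,b_{\alpha_k})$ vanish, or exactly one nonzero coefficient minimises $\operatorname{val}c_{\bar\alpha}+\sum_j\gamma_{j,\alpha_j}$.
3. The signs of these dominant coefficients satisfy $\Theta$, with sign $0$ when all coefficients vanish.

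*Claim.* $\Theta$ is unbounded exactly when, for some $r$ and every $n$, RCVF proves that there are $b$ and $\gamma_1,\dots,\gamma_n$ on which $\Phi_r(b;\cdot)$ holds everywhere.

Suppose that such $b$ and $\gamma_i$ exist. Choose points $a_i$ by condition 1 and expand each $F$ multilinearly. By conditions 2 and 3, $\Theta$ holds everywhere on these points. The existence of such a sequence transfers from $K$ to $\mathbb R$.

Conversely, let $\Theta$ hold everywhere on an indiscernible sequence $(a_i)$ in a non-archimedean real closed field $K$. Give $K$ the valuation by archimedean classes. Let the vectors $\mu(a_i)$ span a space $W$ of dimension $r$. By indiscernibility, any $r$ of them are independent.

Choose $r$ coordinates on which $W$ projects isomorphically. Write $[i_1,\dots,i_r]$ for the determinant of $\mu(a_{i_1}),\dots,\mu(a_{i_r})$ in these coordinates. After a change of sign, it is positive on all increasing tuples. Fix indices $p_1<\dots<p_r<0$ and $1<q_1<\dots<q_r$, and put

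$$e_\alpha(i)=[p_1,\dots,p_{\alpha-1},\,i,\,q_{\alpha+1},\dots,q_r].$$

This is the value at $\mu(a_i)$ of a linear functional on $W$. The functional vanishes at the indices $p_1,\dots,p_{\alpha-1}$ but not at $p_\alpha$, so the $r$ functionals are independent. Let $b$ be their dual basis. For $0<i<1$ we have

$$\mu(a_i)=\sum_\alpha e_\alpha(i)\,b_\alpha,\qquad e_\alpha(i)>0.$$

We show that each ratio $e_{\alpha+1}(i)/e_\alpha(i)$ has strictly decreasing valuation. For $p_\alpha\le i<j\le q_{\alpha+1}$, put

$$\langle i,j\rangle=[p_1,\dots,p_{\alpha-1},\,i,j,\,q_{\alpha+2},\dots,q_r]>0.$$

For $h<i<j<l$, the Plücker identity reads

$$\langle h,j\rangle\langle i,l\rangle=\langle h,i\rangle\langle j,l\rangle+\langle h,l\rangle\langle i,j\rangle.\tag{4}$$

Suppose that the second summand is smaller than the first for one quadruple, and hence for all. Name five increasing indices $1,\dots,5$. Multiplying the inequalities for $(1,2,3,4)$ and $(2,3,4,5)$ gives

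$$\langle1,4\rangle\langle2,5\rangle<\langle1,2\rangle\langle4,5\rangle,$$

which contradicts (4) for $(1,2,4,5)$. So the left side of (4) is at least twice the first summand. Taking $h=p_\alpha$ and $l=q_{\alpha+1}$, we get

$$\frac{e_{\alpha+1}(j)}{e_\alpha(j)}\ \ge\ 2\,\frac{e_{\alpha+1}(i)}{e_\alpha(i)}\qquad(0<i<j<1).$$

Since the indices are dense, the factor $2$ can be replaced by any integer. Hence $\operatorname{val}(e_\beta(i)/e_\alpha(i))$ is strictly monotone whenever $\alpha\ne\beta$.

Suppose that two different nonzero terms $c_{\bar\alpha}\prod_je_{\alpha_j}(i_j)$ of one form had the same valuation. By indiscernibility, this would hold at all increasing tuples in $(0,1)$. Moving an index at which the two terms differ gives a contradiction. So the dominant term is unique, and it has the sign of the form. Therefore $\Phi_r(b;\cdot)$ holds everywhere on the vectors $\gamma_i=(\operatorname{val}e_\alpha(i))_\alpha$. This proves the claim.

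By the second published fact and compactness, finitely many formulas of ordered groups define all the sets $\Phi_r(b;\cdot)$. Using extra parameters as selectors, merge them into one formula $\theta_r(\eta;\bar\gamma)$. The set of $\eta$ for which $\theta_r(\eta;\cdot)$ equals some $\Phi_r(b;\cdot)$ is definable in $\Gamma$ without parameters. Conjoin its definition to $\theta_r$. Then RCVF proves

$$\forall b\,\exists\eta\,\forall\bar\gamma\,(\Phi_r\leftrightarrow\theta_r)\qquad\text{and}\qquad\forall\eta\,\exists b\,\forall\bar\gamma\,(\theta_r\rightarrow\Phi_r).$$

Since RCVF is decidable, a formula with these two properties can be found by search.

Append $\eta$ to each point, and require it to be the same at all $k$ points. By the claim, $\Theta$ is unbounded exactly when one of the resulting $D$ linear constraints is unbounded over $\mathbb Q$. Lemma A.2 decides this. ∎

*Proof of Proposition 4.4.* Put $\chi$ into the form of Lemma A.1. Call a sequence of distinct points *uniform* if the truth of $\theta(a_{i_1},\dots,a_{i_k})$ depends only on the order and equality relations among the indices.

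On a uniform sequence and its subsequences, $\chi$ becomes a fixed sentence of quantifier rank $k$ about the linear order of the indices. Such a sentence has the same truth value in all finite linear orders with at least $2^k$ elements (Libkin 2004, Chapter 3).

Let $L=2^k+2k$. Let the constraint $\Theta(a_1,\dots,a_L)$ say that the sequence is uniform and that $\chi(\{a_1,\dots,a_L\})$ holds.

Suppose that $\chi$ has arbitrarily large finite models. Ramsey's theorem gives arbitrarily long uniform sequences inside them. Since the models are closed under subsets, $\Theta$ holds everywhere on these sequences.

Conversely, let $\Theta$ hold everywhere on a finite sequence of length at least $L$. The sequence is uniform, because $L\ge2k$. It satisfies $\chi$, because its first $L$ terms do and $L\ge2^k$.

So $\chi$ has arbitrarily large finite models exactly when $\Theta$ is unbounded. Lemmas A.2 and A.3 decide this. ∎

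### A.4 The Main Theorem and Its Corollaries

*Proof of Theorem 4.1.* Over $\mathbb Z$ and $\mathbb R$, steps 1 and 2 are effective by Propositions 4.2 and 4.4. If step 2 finds arbitrarily large separated sets, the width is infinite by Proposition 4.3, and no finite complete set of answers exists.

Otherwise step 3 terminates, since "some separated set has $n$ points" is a sentence of $M$ for each $n$. By Proposition 4.3, the instances of the answers in step 4 are exactly the minimal explanations. These answers are therefore complete, and the size of the largest one is the width.

For a framework over $\mathbb Q$, "there is a minimal explanation with exactly $n$ atoms" is a sentence of linear arithmetic. It has the same truth value over $\mathbb Q$ and over $\mathbb R$. So the existence of an explanation and the width are the same in both domains, and step 4 can be carried out over $\mathbb Q$. ∎

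*Proof of Corollary 4.1.* Let $s$ be a fresh abducible. The rules $\exists y\,s(y)$ and $s(z)\rightarrow H(z)$ form an acyclic join-free framework. Its minimal explanations consist of one atom $s(z)$ and a minimal set satisfying $H(z)$. An expansion bounds their size.

Conversely, suppose that the width is finite. Adding atoms preserves $H$. So the answers of step 4, with the atom $s(y)$ replaced by $y=z$, form an expansion. ∎

*Proof of Corollary 4.2.* The Helly number is the width of the single rule $\forall x\,\exists y\,(\neg K(x,y)\wedge a(y))$. ∎

### A.5 Undecidability

*Proof of Theorem 4.2.* It is undecidable whether a finite set of Wang tiles can tile some $n\times n$ torus (Gurevich and Koryakov 1972). Let $\mathit{tile}(U,V,T)$ place a tile with code $T$ on the square $[U,U+1)\times[V,V+1)$.

We use two rules. The first is $\exists Z\,(Z\ge1\wedge \mathit{side}(Z))$. The second has body $\mathit{side}(Z)$. It requires each point of $[0,Z)^2$ to lie in a placed tile that has a valid code and is contained in $[0,Z)^2$. Only $\mathit{tile}$ is exposed.

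Two tile atoms *clash* if they are distinct and overlap, or if they are neighbours on the torus of side $Z$ and their edges do not match. This is a linear constraint.

A finite cover without clashes cuts every horizontal and vertical section of $[0,Z)^2$ into half-open unit intervals. So $Z$ and all coordinates are integers, and the cover is a tiling of the torus. Conversely, a tiling of one torus repeats to give tilings of arbitrarily large tori.

*Without (J1).* Add a rule whose body has one $\mathit{side}$ atom and two $\mathit{tile}$ atoms, and whose head forbids a clash. If a torus can be tiled, the width is infinite. Otherwise there is no explanation.

*Without (J2).* Instead, add to the second rule a disjunct asserting that some two tile atoms clash. Tilings are still minimal explanations, so the width is infinite if a torus can be tiled. Otherwise every explanation contains a clash, and the width is at most 3.

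*Without acyclicity.* Encode the configurations of a deterministic two-counter machine, together with a step count, as atoms $c(z)$. One rule demands the initial configuration. Another demands the successor of each non-halting configuration. A finite explanation exists exactly when the machine halts. Now add the independent rules

$$\exists Y\,b(Y)\qquad\text{and}\qquad b(Z)\rightarrow Z=0\vee\exists Y\,(Y+1=Z\wedge b(Y)),$$

which have minimal explanations of every positive size. The width is infinite exactly when the machine halts. All these rules are allowed, so (J1) and (J2) hold. ∎
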